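# Nearest Neighbours Can Be Worse than Random: Sharp Limits for Gaussian Process Prediction from $m$ Points on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

GP nearest neighbour (GPnn) prediction conditions on the $m$ of $n$ training points that lie closest to the target. We determine how far any other choice of $m$ points can improve on it as the dimension $d$ grows. Take inputs uniform on the unit sphere, a fixed RBF or Matérn kernel, positive noise, and $m^{1+\gamma}\le n\le\exp(d^{1-\gamma})$ for some $\gamma>0$. With $L=\log(n/m)$, the degree-$k$ part of the signal is learnt at $m\asymp(dL)^k$ by nearest neighbours, at $m\asymp d^k$ by a random subset, and at $m\asymp(d/L)^k$ by the best subset. Searching for neighbours can therefore be worse than discarding all but $m$ random points. When $\log n=d^{o(1)}$ we find the exact limiting error across the threshold, for GPnn at every $k\ge1$ and for the best subset at every $k\ge2$. The latter is attained by an explicit rule that uses the farthest points as much as the nearest. When $n=e^{\alpha d}$, a bounded number of well-chosen points gives arbitrarily small excess error, whereas for each polynomial $m$ the excess error of GPnn stays bounded away from zero. For Matérn kernels and $\log n=d^{o(1)}$, the loss to a random subset also occurs with Gaussian inputs.

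## 1 Introduction

Given inputs $X=(x_1,\dots,x_n)$ and labels $y_i=f(x_i)+\xi_i$, exact GP regression costs $O(n^3)$. A cheap alternative is to select, for each target $x^*$, a set $S$ of $m$ training points and to predict with

$$\mu_S^*={k_S^*}^{T}K_S^{-1}y_S. \tag{1}$$

Here $K_S$ is the covariance matrix of the selected labels and $k^*_S$ holds their covariances with $f(x^*)$. GPnn takes $S$ to be the $m$ nearest neighbours of $x^*$. Allison, Stephenson, F and Pyzer-Knapp [1] proved that, for fixed $d$ and $n\to\infty$, its mean squared error (MSE) tends to $\sigma^2(1+m^{-1})+O(m^{-2})$, where $\sigma^2$ is the noise variance. This holds even under misspecification, and in that limit there is essentially nothing left to gain.

They also found GPnn competitive on data with hundreds of features, and conjectured that a length-scale growing like $\sqrt d$ is part of the explanation [1, Section 7.1]. That scaling amounts to keeping the kernel fixed while the inputs have norm about one. We study this regime and ask two questions. What error does GPnn achieve, and what is the least error achievable from any $m$ of the training points?

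## 2 Background and Paper Outline

The existing theory of GPnn [1, 2, 3] rests on the neighbours converging to the target. On a high-dimensional sphere they do not. Call $u_i=x_i\cdot x^*$ the *latitude* of $x_i$, so that the target has latitude $1$. Unless $n$ is exponential in $d$, every training latitude is $o(1)$, and prediction is extrapolation from a short interval out to $1$.

Extrapolation depends on the spread of the latitudes. We show that the information about the degree-$k$ part of $f(x^*)$ is measured by

$$\min_p\sum_{i\in S}p(u_i)^2\qquad\text{over monic polynomials $p$ of degree $k$.}$$

Nearest neighbours crowd against the rim of a spherical cap, so their latitudes are *less* spread than those of random points. With $L=\log(n/m)$, three selection rules lead to three classical families of polynomials.

| Selection rule | Spread of latitudes | Extremal polynomial | Threshold for degree $k$ |
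|---|---|---|---|
| nearest neighbours (nn) | $(2dL)^{-1/2}$ | Laguerre | $m_k^{\rm nn}=(2dL)^k/(k!)^2$ |
| random subset of data (sod) | $d^{-1/2}$ | Hermite | $m_k^{\rm sod}=d^k/k!$ |
| best subset (opt) | $(2L/d)^{1/2}$ | Chebyshev | $m_k^{\rm opt}=\frac14(2d/L)^k$ |

The middle row is known from kernel ridge regression [4, 5] and is included for comparison.

**Key contributions:** the thresholds in the first and last rows, with exact limiting errors under the conditions of Theorem 1(iii) (Section 4.1); a lower bound valid for every choice of $m$ points, including adaptive choices when the data are Gaussian (Sections 3 and 4.1); a separation between bounded and superpolynomial $m$ for exponentially large training sets (Section 4.2); an extension of the comparison with random subsets to Gaussian inputs and Matérn kernels (Section 4.3); and a selection rule that attains the optimal threshold without using the kernel (Section 5). Complete proofs are in the appendices.

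## 3 Performance Measures and Selection Rules

For weights $w\in\mathbb R^n$, which may depend on $X$ and $x^*$, put

$$R(w)=\mathbb E\Big[\Big(f(x^*)-\sum_iw_iy_i\Big)^2\,\Big|\,X\Big],\qquad V(S)=\min_{\operatorname{supp}w\subseteq S}R(w).$$

The MSE for a fresh label at $x^*$ is $\sigma^2+R(w)$, so $R$ is the excess error. The minimum $V(S)$ is attained by (1) with the true kernel and noise variance. We compare

$$V_{\rm nn}=V(\text{the $m$ nearest neighbours}),\qquad V_{\rm sod}=V(\{1,\dots,m\}),\qquad V_{\rm opt}=\min_{|S|\le m}V(S).$$

A lower bound on $V_{\rm nn}$ applies to GPnn with any kernel and hyperparameters chosen independently of the labels. The variance recalibration of [1] does not affect it, since that step leaves the predictive mean unchanged.

If $f$ and the noise are Gaussian, $V(S)$ is the posterior variance of $f(x^*)$, so the lower bounds also cover nonlinear predictors. In that case $V_{\rm opt}$ bounds the error of any procedure that sees all of $X$ and reads $m$ labels adaptively. Indeed, choosing an index from labels already read contributes no factor to the likelihood, so the final posterior variance is $V(S)$ for the set $S$ that was read.

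## 4 High-Dimensional Limits

### 4.1 Theory

**Assumptions:** All limits are as $d\to\infty$, and "w.h.p." means with probability tending to one.

- **(A1)** The inputs are i.i.d. uniform on the unit sphere $\mathbb S^{d-1}$, and $x^*\in\mathbb S^{d-1}$.
- **(A2)** The field $f$ is centred, with $\mathbb E f(x)f(x')=h(x\cdot x')$ and $h(u)=\sum_{j\ge0}a_ju^j$. The $a_j$ are positive and summable. The $\xi_i$ are i.i.d. with mean $0$ and variance $\sigma^2>0$. The inputs, field and noise are independent, and neither $h$ nor $\sigma$ depends on $d$.
- **(A3)** $m\to\infty$ and $m^{1+\gamma}\le n\le\exp(d^{1-\gamma})$ for a fixed $\gamma\in(0,1)$.

Gaussianity is not required. The RBF, Matérn and rational quadratic kernels have the form

$$\int e^{-s\|x-x'\|^2}\mu(ds)\tag{2}$$

for a finite measure $\mu$ on $(0,\infty)$. They therefore satisfy (A2), with $a_j=\int e^{-2s}(2s)^j\mu(ds)/j!$.

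**Result:** Write

$$A_k=\sum_{j\ge k}a_j,\qquad \tau_r=\sigma^2+A_{r+1},\qquad \Phi_k(\lambda,\tau)=A_{k+1}+\Big(\frac1{a_k}+\frac\lambda\tau\Big)^{-1}.$$

As $\lambda$ goes from $0$ to $\infty$, $\Phi_k$ falls from $A_k$ to $A_{k+1}$. This drop is what we mean by learning degree $k$.

**Theorem 1 (High-dimensional limits).** *Assume (A1–3). Fix $k\ge1$ and $\bullet\in\{\mathrm{nn},\mathrm{sod},\mathrm{opt}\}$, and suppose that $m/m_k^\bullet\to\lambda\in[0,\infty]$.*

*(i) If $\lambda=0$ then $\liminf\mathbb EV_\bullet\ge A_k$. If $\lambda=\infty$ then $\limsup\mathbb EV_\bullet\le A_{k+1}$.*

*(ii) Let $0<\lambda<\infty$, and let $r,r'\ge0$ be integers with $d^r=o(m)$ and $m\log n=o(d^{r'+1})$. (The choice $r=0$, $r'=2k$ is always allowed.) Then*

$$\Phi_k(\lambda,\tau_{r'})\le\liminf\mathbb EV_\bullet\le\limsup\mathbb EV_\bullet\le\Phi_k(\lambda,\tau_r).$$

*(iii) Let $0<\lambda<\infty$ and $\log n=d^{o(1)}$, as holds when $n$ is polynomial in $d$. Then, in probability and in mean,*

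$$V_{\rm nn}\to A_{k+1}+\Big(\frac1{a_k}+\frac{\lambda}{\sigma^2+A_{k+1}}\Big)^{-1}\quad\text{if }\ \frac{(k!)^2\,m}{(2dL)^k}\to\lambda,\ \ k\ge1,$$

$$V_{\rm opt}\to A_{k+1}+\Big(\frac1{a_k}+\frac{\lambda}{\sigma^2+A_{k}}\Big)^{-1}\quad\text{if }\ 4m\Big(\frac{L}{2d}\Big)^k\to\lambda,\ \ k\ge2.$$

*Proof sketch.* The part of $f$ that depends only on latitude gives a one-dimensional polynomial regression, in which $\lambda$ measures the information about the coefficient of $u^k$. The rest of $f$ acts as extra noise unless the weights cancel it. For the upper bound, a leave-one-out correction cancels its degrees up to $r$. For the lower bound, we show that none of the $\binom nm$ subsets allows degrees above $r'$ to be cancelled on the weights that carry the information. See Appendix A. ∎

Part (i) gives the following comparison at once.

**Corollary 2.** *Under (A1–3), if $d^k\ll m\ll(dL)^k$, then*
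$$\limsup\mathbb EV_{\rm sod}\le A_{k+1}<A_k\le\liminf\mathbb EV_{\rm nn}.$$

**Interpretation:** Take the RBF kernel with unit variance and length-scale, and $d\ll m\ll dL$. The limiting excess error of GPnn is at least $1-e^{-1}\approx0.63$, even with the true hyperparameters. The same formula (1) applied to $m$ random points achieves $1-2e^{-1}\approx0.26$ or less. So the $\sqrt d$ scaling of the length-scale does not by itself make nearest neighbours a good choice.

At degree $k$, the number of points that GPnn needs can be reduced by a factor of order $L^{2k}$, and by no more. For $n=\exp(d^{1-\gamma})$ the three thresholds have orders $d^{(2-\gamma)k}$, $d^k$ and $d^{\gamma k}$.

**Remark 3.** In the setting of (iii), the true-kernel GPnn weights sum to $1+o_P(1)$ (see Appendix A.2). Centring the labels by their mean over the whole training set, as in [1], thus changes the prediction only by $o_P(1)$.

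### 4.2 Exponentially Large Training Sets

The gap becomes wider still when $n$ is exponential in $d$.

**Theorem 4.** *Assume (A1–2) and $n=\lceil e^{\alpha d}\rceil$ for a fixed $\alpha>0$. Put $t_\alpha=\sqrt{1-e^{-2\alpha}}$.*

*(i) For every $\delta>0$ there is an $m$, independent of $d$, such that $V_{\rm opt}\le\delta$ w.h.p.*

*(ii) If $m=o(d^{2k})$ for a fixed $k\ge1$, then*
$$V_{\rm nn}\ge(1-t_\alpha)^{2k}\Big/\sum_{j=0}^k\binom kj^2\frac{t_\alpha^{2(k-j)}}{a_j}\;-\;o_P(1).$$

So any $m\to\infty$ suffices to reach the noise level with well-chosen points, and no polynomial $m$ suffices for GPnn. The proof is in Appendix B.

### 4.3 Gaussian Inputs

The simulations in [1] draw inputs from $\mathcal N(0,I_d/d)$. The loss to a random subset persists for those inputs when $\mu$ in (2) has infinite support. This covers all Matérn kernels, including the exponential kernel, but not the RBF kernel.

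**Theorem 5.** *Let the inputs be i.i.d. $\mathcal N(0,I_d/d)$ and let $\|x^*\|=1$. Let $f$ be centred with covariance (2) for a fixed $\mu$ of infinite support, and define $a_j$ as after (2). Keep the noise and independence assumptions of (A2). If (A3) holds, $\log n=d^{o(1)}$ and $d^k\ll m\ll(dL)^k$ for a fixed $k\ge1$, then*
$$\limsup\mathbb EV_{\rm sod}\le A_{k+1}<\liminf\mathbb EV_{\rm nn}.$$

The proof is in Appendix C.

## 5 An Asymptotically Optimal Selection Algorithm

Under (A1) and (A3), the latitudes at which $m$ training points are available fill out approximately $[-t,t]$, where $t=\sqrt{2L/d}$. GPnn spends its whole budget at the right endpoint. The following rule spreads the budget over the extrema of a Chebyshev polynomial.

> **Algorithm 1: Chebyshev selection**
>
> **Input:** training inputs, target $x^*$, budget $m$, degree $k$.
>
> 1. Set $t=\sqrt{2L/d}$ and $\eta=t+L^{-1/2}$, and compute the latitudes.
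> 2. For $i=0,\dots,k$, fix an interval $I_i\subseteq[-t,t]$ of length $\eta t$ containing $t\cos(i\pi/k)$.
> 3. Repeat $m$ times: draw $i$ with probability $1/(2k)$ if $i\in\{0,k\}$ and $1/k$ otherwise, then add to $S$ the first unused training point, if any, with latitude in $I_i$.
>
> **Output:** the prediction (1) from $S$.

The upper bounds on $V_{\rm opt}$ in Theorem 1 are proved for this set $S$. With the true kernel in (1), Algorithm 1 therefore attains the optimal threshold for every $k\ge1$, and the exact optimal error in the setting of Theorem 1(iii). For $k=1$ it takes about half its points from among the nearest to $x^*$ and half from among the farthest.

## 6 Discussion

**Related work:** Stephenson, Allison and Pyzer-Knapp [2] gave convergence rates for GPnn in fixed dimension. Allison, Maciazek and Stephenson [3] proved consistency, minimax rates and uniform robustness to hyperparameters. These bounds involve powers of $(m/n)^{1/d}$, which tends to $1$ under (A3), so they do not address our regime and our results do not contradict them.

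The usefulness of some distant conditioning points was observed by Stein, Chi and Welty [6] for likelihood approximation, and by Gramacy and Apley [7] and Gramacy and Haaland [8] for local prediction. Concentration of distances is a familiar difficulty for nearest neighbours [9], and Nadaraya–Watson smoothing with exponentially many points is analysed in [10]. We know of no earlier high-dimensional learning curve for GPnn, or for the best subset at degrees $k\ge2$.

The degree-by-degree behaviour of kernel regression on random points is due to Ghorbani, Mei, Misiakiewicz and Montanari [4]. Xiao et al. [5] give precise curves across those thresholds, so we claim nothing new for random subsets on the sphere.

Several ingredients are borrowed. The Chebyshev nodes and weights are the classical optimal design for a leading coefficient, due to Kiefer and Wolfowitz [11]; see Hoel and Levine [12] for extrapolation. The scale $m\asymp d/\log n$ at degree one is familiar from sparse regression codes [13]. The correction in Lemma 11 is a leave-one-out control variate, in the spirit of [14]. Lemma 9 is related to the restricted isometry property of Khatri–Rao products [15]. It is one-sided and concerns only the small weights, but it loses no constant factor, which is what the exact optimum requires.

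**Limitations and Future Research:** The results are asymptotic, and we give neither finite-$d$ error rates nor experiments. They concern isotropic inputs, whereas real data may have low intrinsic dimension. At $k=1$, Theorem 1 places the limiting optimal error between $\Phi_1(\lambda,\tau_1)$ and $\Phi_1(\lambda,\tau_0)$ without identifying it. The lower bounds do not cover predictors that also use summaries of the other labels, such as inducing variables or hyperparameters fitted to them. Finally, Algorithm 1 scans all inputs at cost $O(nd)$ per target, and a sublinear implementation would be useful.

## Appendix A. Theoretical Results (Proof of Theorem 1)

### A.1 Preliminary results

Assume (A1–3) throughout this appendix. Write $x_i=u_ix^*+x_i^\perp$, with $x_i^\perp=\sqrt{1-u_i^2}\,z_i$. Then $z_i$ is uniform on the equator $\mathbb S^{d-1}\cap(x^*)^\perp$ and is independent of $u_i$. The latitude has density $c_d(1-u^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$, and satisfies the standard cap bound $\mathbb P(|u|>v)\le2e^{-dv^2/2}$.

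Let $t,\eta$ be as in Algorithm 1, let $\bar u=2\sqrt{(\log n)/d}$, and let $t_m$ be the $(m+1)$-th largest latitude. By (A3),

$$L\to\infty,\qquad\log n=O(L),\qquad \sqrt2\,t\le\bar u\le2d^{-\gamma/2},\qquad\eta\to0.$$

Expanding $h$ gives

$$R(w)=\sum_{j\ge0}a_j\Big\|(x^*)^{\otimes j}-\sum_iw_ix_i^{\otimes j}\Big\|^2+\sigma^2\|w\|^2.$$

Put $b_j=\sum_iw_iu_i^j$. Keeping only two orthogonal components of each tensor, we obtain

$$R(w)\ge\sum_{j\ge0}a_j(1-b_j)^2+\sum_{j\ge1}a_j\Big\|\sum_iw_i(x_i^\perp)^{\otimes j}\Big\|^2+\sigma^2\|w\|^2. \tag{3}$$

Note also that $0\le V(S)\le R(0)=A_0$. Events of vanishing probability can therefore be ignored when estimating $\mathbb EV(S)$.

**Lemma 6 (Latitudes).**

*(a) W.h.p. $\max_i|u_i|\le\bar u$.*

*(b) Any given interval $I\subseteq[-t,t]$ of length $\eta t$ contains more than $m$ latitudes w.h.p.*

*(c) For fixed $\delta>0$ and $q\ge0$, $\ \sum_{i\le n}|u_i/t|^q\,\mathbf 1\{|u_i|>(1+\delta)t\}=o_P(m)$.*

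*In particular, $t_m/t\to1$ in probability.*

*Proof.* Part (a) follows from the cap bound and a union bound.

For (b), at least half of $I$ lies in $\{|u|\le(1-\eta/2)t\}$. There, for large $d$,

$$-\frac{d-3}2\log(1-u^2)\le L(1-\eta/2)(1+2t^2)\le L-\tfrac12\sqrt L.$$

Since $\sqrt d\,\eta t\ge1$ and $n=me^L$, the binomial count in $I$ has mean at least a constant times $me^{\sqrt L/2}$. This gives (b).

For (c), integrate $\mathbb P(|u|>vt)\le2e^{-v^2L}$. The sum has expectation $O(ne^{-(1+\delta)^2L})=o(m)$. ∎

**Definition 7 (Profile).** A sequence of probability measures $\nu$ on $[-\bar u,\bar u]$ has *width* $\varepsilon$ and *profile* $\nu_0$ if the following hold: $d^{-1}\le\varepsilon\to0$; the measure $\nu_0$ has finite moments and at least $k+1$ support points; and, for some $u_0\to0$, every moment of $(u-u_0)/\varepsilon$ under $\nu$ converges to that of $\nu_0$. A *$\nu$-sample* consists of i.i.d. points $ux^*+\sqrt{1-u^2}\,z$, with $u\sim\nu$ and $z$ independent and uniform on the equator.

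Let $p_0,\dots,p_k$ and $\pi_0,\dots,\pi_k$ be the monic orthogonal polynomials of $\nu$ and $\nu_0$. Gram–Schmidt is continuous in the moments, so $\varepsilon^{-j}p_j(u_0+\varepsilon v)\to\pi_j(v)$ coefficientwise. Hence

$$p_j\to u^j\ \text{coefficientwise},\qquad\|p_j\|_\nu^2\sim\varepsilon^{2j}\|\pi_j\|_{\nu_0}^2,\qquad\int p_k^4\,d\nu=O(\varepsilon^{4k}). \tag{4}$$

**Lemma 8 (Three profiles).** *Select $m$ points by nearest neighbours, at random, or by Algorithm 1. Condition on a suitable event of probability tending to one and, for nearest neighbours, on $t_m$. The selected points, in random order, then form a $\nu$-sample. The sequence $\nu$ has a profile, and $\|p_k\|_\nu^{-2}$ is asymptotic to $m_k^{\rm nn}$, $m_k^{\rm sod}$ or $m_k^{\rm opt}$ respectively.*

*Proof.* *Nearest neighbours.* By Lemma 6 we may condition on a value $t_m=(1+o(1))t$ and on all latitudes being at most $\bar u$. Then $\nu$ is the latitude law conditioned on $(t_m,\bar u]$. Take $u_0=t_m$ and $\varepsilon=1/(dt_m)\sim(2dL)^{-1/2}$. The variable $v=(u-t_m)/\varepsilon$ has density proportional to

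$$\left(1-\frac{2v/d+v^2/(dt_m)^2}{1-t_m^2}\right)^{(d-3)/2}$$

on an interval whose length $(\bar u-t_m)/\varepsilon$ tends to infinity. This expression is at most $e^{-v/2}$. It tends to $e^{-v}$, because $t_m\to0$ and $dt_m^2\to\infty$. By dominated convergence the profile is the standard exponential law, whose monic Laguerre polynomial has squared norm $(k!)^2$.

*Random subset.* Condition on $|u_i|\le\bar u$ for $i\le m$. With $u_0=0$ and $\varepsilon=d^{-1/2}$ the profile is standard normal, whose monic Hermite polynomial has squared norm $k!$.

*Algorithm 1.* The intervals are disjoint for large $d$. Condition on each of them containing at least $m$ latitudes. Given which points fall in which intervals, the points are independent with the corresponding conditional laws. So the output is a $\nu$-sample, where $\nu$ is the mixture of these laws specified in step 3.

With $u_0=0$ and $\varepsilon=t$, the profile puts the probabilities of step 3 on the nodes $\cos(i\pi/k)$. By discrete cosine orthogonality, the Chebyshev polynomial $T_k$ is orthogonal to all lower degrees under this measure, and $T_k^2=1$ at the nodes. Thus $\pi_k=2^{1-k}T_k$ and $\|p_k\|_\nu^2\sim4^{1-k}t^{2k}=1/m_k^{\rm opt}$. ∎

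The next lemma controls the middle term of (3) for all subsets at once.

**Lemma 9 (Small weights cannot be cancelled).** *Fix $j\ge1$ and $K,\delta>0$, and suppose that $m\log n=o(d^j)$. W.h.p. the following holds for every $w$ with at most $m$ nonzero entries and $\|w\|\le K$, and for every $T\subseteq\operatorname{supp}w$ on which $|w_i|\le K/\sqrt m$:*

$$\Big\|\sum_iw_i(x_i^\perp)^{\otimes j}\Big\|^2\ge\|w_T\|^2-\delta.$$

*Proof.* *Step 1: independent factors and fixed weights.* Let $d'\asymp d$. Let each $\phi_i$ be a tensor product of $j-1$ independent uniform unit vectors in $\mathbb R^{d'}$, with $\phi_i=1$ if $j=1$. Let $g_i\sim\mathcal N(0,I_{d'}/d')$, and take all these vectors independent. We first prove the claim for

$$Y(w)=\sum_iw_i\,\phi_i\otimes g_i.$$

Since $\log n=o(d)$ and $m\log n=o(d^j)$, we can choose $\theta>0$ with

$$\frac{m\log n}d\ll\theta\ll\min(m,d^{j-1}).$$

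Fix $(w,T)$, relabel so that $T=\{1,\dots,|T|\}$, and put $C_l=I+\theta\sum_{i\le l}w_i^2\phi_i\phi_i^T$. Given the $\phi_i$, the tensor $Y$ is Gaussian, so

$$\mathbb E\big[e^{-\theta d'\|Y\|^2/2}\mid\phi\big]=\det\Big(I+\theta\sum_iw_i^2\phi_i\phi_i^T\Big)^{-d'/2}\le(\det C_{|T|})^{-d'/2}. \tag{5}$$

By the matrix determinant lemma,

$$\det C_{|T|}=\prod_{l\in T}\big(1+\theta w_l^2(1-\chi_l^2)\big),\qquad\chi_l=\big\|(I-C_{l-1}^{-1})^{1/2}\phi_l\big\|\in[0,1].$$

Condition on $\phi_1,\dots,\phi_{l-1}$. Then

$$\mathbb E\chi_l^2=\frac{\operatorname{tr}(I-C_{l-1}^{-1})}{(d')^{j-1}}\le\frac{\theta K^2}{(d')^{j-1}}\to0.$$

Moreover, $\chi_l$ is 1-Lipschitz in each factor of $\phi_l$. Fix $\beta\in(0,1)$. Concentration on a product of $j-1$ spheres [16] bounds the conditional probability of $\chi_l>\beta$ by $e^{-cd}$, for large $d$ and some $c>0$ independent of $w$, $T$ and $l$. For $j=1$ that probability is zero.

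By successive conditioning and a union bound, at most $\beta m$ indices have $\chi_l>\beta$, except with probability $2^me^{-c\beta md}$. Those indices contribute at most $\beta K^2$ to $\|w_T\|^2$. Also $\theta w_l^2\le\theta K^2/m\to0$ on $T$. Outside the exceptional event we therefore have

$$\log\det C_{|T|}\ge(1-o(1))\,\theta(1-\beta^2)\big(\|w_T\|^2-\beta K^2\big)\ge\theta\big(\|w_T\|^2-\delta/4\big),$$

provided $\beta$ is small enough. Markov's inequality and (5) now give

$$\mathbb P\big(\|Y(w)\|^2\le\|w_T\|^2-\delta/2\big)\le2^me^{-c\beta md}+e^{-\theta d'\delta/8}=e^{-\omega(m\log n)}.$$

*Step 2: all weights.* There are at most $(2n(2Km^2+1))^m=e^{O(m\log n)}$ admissible pairs $(w,T)$ with entries in $m^{-2}\mathbb Z$. So w.h.p. the bound of Step 1 holds for all of them. Round a general $w$ towards zero onto this grid. This preserves the constraints, changes $\|w_T\|$ by at most $m^{-3/2}$, and changes $\|Y\|$ by at most $m^{-1}\max_i\|g_i\|$, which is $o(1)$ w.h.p. This proves the claim for $Y$.

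*Step 3: tensor powers.* Take $x^*$ to be the last basis vector and write $x_i=G_i/\|G_i\|$, with $G_i$ standard Gaussian. Fix a large integer $B$. Among the first $d-1$ coordinates choose $B$ disjoint blocks of size $d'=\lfloor(d-1)/B\rfloor$. Since $\log n=o(d)$, w.h.p. every $G_i$ has squared norm $(1+o(1))d$ and each of its blocks has squared norm $(1+o(1))d'$, uniformly in $i$.

For an ordered tuple of $j$ distinct blocks, the corresponding component of $(x_i^\perp)^{\otimes j}$ equals $B^{-j/2}\kappa_i\,\phi_i\otimes g_i$. Here $\phi_i,g_i$ are distributed as in Step 1, and $\max_i|\kappa_i-1|=o(1)$. Step 2 is uniform in the weights, so it applies to $(\kappa_iw_i)_i$, with $2K$ and $\delta/2$ in place of $K$ and $\delta$. Different tuples give orthogonal components, so

$$\Big\|\sum_iw_i(x_i^\perp)^{\otimes j}\Big\|^2\ge\frac{B(B-1)\cdots(B-j+1)}{B^j}\big(\|w_T\|^2-\delta/2-o(1)\big).$$

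Taking $B$ large completes the proof. ∎

### A.2 Limit proofs

**Lemma 10 (Lower bound).** *Let $\lambda\in[0,\infty)$ and suppose that $m\log n=o(d^{r+1})$ for an integer $r\ge0$. Let $S$ be a set of at most $m$ indices, and let $p$ be a monic polynomial of degree $k$ whose other coefficients are $o_P(1)$. Both may depend on $X$. If*

$$\sum_{i\in S}p(u_i)^2\le\lambda+o_P(1)\qquad\text{and}\qquad m\sum_{i\in S}p(u_i)^4=O_P(1),$$

*then $V(S)\ge\Phi_k(\lambda,\tau_r)-o_P(1)$.*

*Proof.* Let $w$ attain $V(S)$. Since $R(w)\le A_0$, (3) gives $\|w\|\le W:=\sqrt{A_0}/\sigma$ and $|1-b_j|\le\sqrt{A_0/a_j}$. In particular $b_0,\dots,b_{k-1}$ are bounded, so

$$b_k=\sum_iw_ip(u_i)+o_P(1).$$

For fixed $j>k$, divide $u^j$ by $p$. The remainder has degree below $k$ and coefficients $o_P(1)$. The quotient tends to $u^{j-k}$ coefficientwise, so it is uniformly $o_P(1)$ on $[-\bar u,\bar u]$. Cauchy–Schwarz then gives $b_j=o_P(1)$.

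Fix $K\ge W$. Let $T=\{i\in\operatorname{supp}w:|w_i|\le K/\sqrt m\}$ and $H=\operatorname{supp}w\setminus T$. Then $|H|\le W^2m/K^2$, and

$$\Big|\sum_{i\in H}w_ip(u_i)\Big|\le W\Big(|H|\sum_{i\in S}p(u_i)^4\Big)^{1/4}\le K^{-1/2}Z,$$

where $Z=O_P(1)$ does not depend on $K$. With $v=\|w_T\|$, it follows that

$$|b_k|\le\sqrt\lambda\,v+K^{-1/2}Z+o_P(1).$$

Fix $J>\max(k,r)$ and $\delta>0$, and apply Lemma 9 in (3) for $r<j\le J$. Since $y\mapsto(1-y)_+^2$ is nonincreasing and 2-Lipschitz on $[0,\infty)$,

$$V(S)\ge\sum_{k<j\le J}a_j+a_k(1-\sqrt\lambda\,v)_+^2+\Big(\sigma^2+\sum_{r<j\le J}a_j\Big)v^2-\delta A_0-2a_kK^{-1/2}Z-o_P(1).$$

Now use $\min_{v\ge0}\{a(1-\sqrt\lambda\,v)_+^2+\tau v^2\}=(1/a+\lambda/\tau)^{-1}$, and let $\delta\to0$ and $J,K\to\infty$. ∎

**Lemma 11 (Upper bound).** *Let $\nu$ have a profile, and let $S$ be a $\nu$-sample of size $M$. Suppose that $M\|p_k\|_\nu^2\to\lambda\in(0,\infty)$ and $d^r=o(M)$ for an integer $r\ge0$. Then*

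$$\limsup\mathbb EV(S)\le\Phi_k(\lambda,\tau_r).$$

*The same holds if the noise variance and the nonnegative kernel coefficients depend on $d$ and converge to $\sigma^2$ and, in $\ell^1$, to $(a_j)$.*

*Proof.* *The predictor.* For a fixed $b\in\mathbb R$ put

$$\Psi=\sum_{j<k}\frac{p_j(1)}{\|p_j\|_\nu^2}\,p_j+\frac b{\|p_k\|_\nu^2}\,p_k,\qquad\psi=\Psi-1.$$

Then $\int\Psi q\,d\nu=q(1)$ whenever $\deg q<k$, and $\int\Psi p_k\,d\nu=b$. In particular $\int\psi\,d\nu=0$. By (4), both $\|\Psi\|_\nu^2/M$ and $\|\psi\|_\nu^2/M$ tend to $b^2/\lambda$.

Let $P$ be the orthogonal projection in $L^2$ of the equator onto the polynomials of degree at most $r$. Let $P(z,z')$ be its kernel and $D=O(d^r)$ its rank. By symmetry, $\int P(z,z')^2\,dz=D$ for every $z'$. Consider the linear predictor

$$\hat f=\frac1M\sum_iy_i+\frac1M\sum_i\psi(u_i)\Big(y_i-\frac1{M-1}\sum_{l\ne i}P(z_i,z_l)\,y_l\Big).$$

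We have $\mathbb EV(S)\le\mathbb E(\hat f-f(x^*))^2$. We split the right side into variance and bias conditionally on $f$, using a measurable version of the field.

*Variance.* Let $\bar f(z)=\int f(ux^*+\sqrt{1-u^2}\,z)\,\nu(du)$. Then

$$\hat f=\frac1M\sum_iy_i+\frac1M\sum_i\psi(u_i)\big(y_i-P\bar f(z_i)\big)-\frac1{M(M-1)}\sum_{i\ne l}U_{il},$$

where $U_{il}=\psi(u_i)\big(P(z_i,z_l)y_l-P\bar f(z_i)\big)$.

Given $f$, the variable $U_{il}$ has mean zero conditionally on observation $i$. It also has mean zero conditionally on observation $l$, because $\psi(u_i)$ is centred and independent of $z_i$. So the last term of $\hat f$ has second moment at most

$$\frac{2\,\mathbb EU_{12}^2}{M(M-1)}\le\frac{2\|\psi\|_\nu^2\,D\,\mathbb Ey_1^2}{M(M-1)}=O(D/M)\to0.$$

The first term has expected conditional variance $O(1/M)$.

For the middle term, fix $|u|\le\bar u$ and let $x=ux^*+\sqrt{1-u^2}\,z$. Both $\mathbb E(f(x)-f(z))^2$ and $\mathbb E(\bar f(z)-f(z))^2$ are at most $2h(1)-2h(\sqrt{1-\bar u^2})$, which tends to zero. Each kernel $(z\cdot z')^j$ has trace one, and for $j\le r$ it is annihilated by $I-P$. The restriction of $f$ to the equator therefore satisfies $\mathbb E\|(I-P)f\|^2\le A_{r+1}+o(1)$. Thus

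$$\mathbb E\big[(y_i-P\bar f(z_i))^2\mid u_i\big]\le\tau_r+o(1)$$

uniformly in $u_i$. Combining the three terms by Minkowski's inequality gives

$$\mathbb E\operatorname{Var}(\hat f\mid f)\le\tau_rb^2/\lambda+o(1). \tag{6}$$

*Bias.* We have $\mathbb E[\hat f\mid f]=\mathbb E[\Psi(u_1)f(x_1)\mid f]$. Let $Q_j$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalised by $Q_j(1)=1$. We use two standard identities [17], namely a consequence of the Funk–Hecke formula and Laplace's integral:

$$\mathbb E[Q_j(x_1\cdot x_2)\mid u_1,u_2]=Q_j(u_1)Q_j(u_2),\qquad Q_j(u)=\mathbb E\big(u+\mathrm i\sqrt{1-u^2}\,\zeta\big)^j. \tag{7}$$

Here $\zeta$ is one coordinate of a uniform point of $\mathbb S^{d-2}$. The second identity shows that $Q_j\to u^j$ coefficientwise for fixed $j$.

By positive definiteness, $u^j$ is a convex combination of $Q_0,\dots,Q_j$, and its weight on $Q_j$ tends to one. So $h=\sum_j\alpha_jQ_j$, with $\alpha_j\ge0$ and $(\alpha_j)\to(a_j)$ in $\ell^1$. By the first identity in (7), the mean squared bias is

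$$\sum_j\alpha_j\Big(1-\int\Psi Q_j\,d\nu\Big)^2. \tag{8}$$

For $j<k$ the integral equals $1$. For fixed $j\ge k$, divide $Q_j$ by $p_k$. The remainder has coefficients $o(1)$, and the quotient tends to $u^{j-k}$. Since $\|\Psi\|_\nu\|p_k\|_\nu=O(1)$, the integral tends to $b$ if $j=k$ and to $0$ if $j>k$.

It remains to treat large $j$ uniformly. The complex number in (7) has modulus at most one. So for $j\ge J$ and $|u|\le\bar u$,

$$|Q_j(u)|\le\mathbb E(u^2+\zeta^2)^{J/2}=O(d^{-\gamma J/2}).$$

Also $\|\Psi\|_\nu=O(\varepsilon^{-k})=O(d^k)$. For a fixed $J>2k/\gamma$, the integrals therefore tend to zero uniformly over $j\ge J$.

Hence (8) tends to $a_k(1-b)^2+A_{k+1}$. Adding (6) and minimising over $b$ gives $\Phi_k(\lambda,\tau_r)$. Every step applies unchanged to parameters converging as in the statement. ∎

**Proof of Theorem 1.** *Upper bounds.* For $0<\lambda<\infty$, apply Lemma 11 with $M=m$ to the samples of Lemma 8. For $\lambda=\infty$, keep only $M=\lfloor\lambda'm_k^\bullet\rfloor$ of the sampled points, apply Lemma 11 with $r=0$, and let $\lambda'\to\infty$.

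*Lower bounds for nn and sod.* Let $\lambda<\infty$ and take $p=p_k$ from Lemma 8. By (4), $\sum_Sp(u_i)^2$ has conditional mean $\lambda+o(1)$ and conditional variance $O(1/m)$. Likewise $m\sum_Sp(u_i)^4$ has bounded conditional mean. So Lemma 10 applies with $r'$ in place of $r$. When $\lambda=0$, take $r'=2k$.

*Lower bound for opt.* Let $\lambda<\infty$, let $S$ be an optimal subset, and take $p(u)=2^{1-k}t^kT_k(u/t)$. Fix $\delta>0$. For $|u|\le(1+\delta)t$ we have $|p(u)|\le2^{1-k}t^kT_k(1+\delta)$, and otherwise $|p(u)|\le|u|^k$. By Lemma 6(c),

$$\sum_Sp(u_i)^2\le mt^{2k}\big(4^{1-k}T_k(1+\delta)^2+o_P(1)\big),\qquad m\sum_Sp(u_i)^4=O_P(m^2t^{4k}).$$

Since $4^{1-k}mt^{2k}\to\lambda$, $T_k(1)=1$ and $\delta$ is arbitrary, Lemma 10 applies again. This proves (i) and (ii).

*Exact limits.* Suppose that $\log n=d^{o(1)}$. For nn we have $m\asymp(dL)^k$, so $r=r'=k$ is allowed. For opt with $k\ge2$ we have $d^{k-1}=o(m)$ and $m\log n=O(d^kL^{1-k})=o(d^k)$, so $r=r'=k-1$ is allowed. In both cases a bounded random variable is at least $\Phi_k-o_P(1)$ and has mean at most $\Phi_k+o(1)$. It therefore converges to $\Phi_k$ in mean and in probability. ∎

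For Remark 3, note that the proof of Lemma 10 discarded the term $a_0(1-b_0)^2$ of (3). The resulting bound is attained in (iii), so $\sum_iw_i=b_0\to1$ in probability. Centring by the overall mean $\bar y=O_P(1)$ adds $(1-b_0)\bar y=o_P(1)$ to the prediction.

## Appendix B. Exponentially Large Training Sets (Proof of Theorem 4)

The latitude density is $\exp\{\frac d2\log(1-u^2)+o(d)\}$, locally uniformly on $(-1,1)$. So w.h.p. any fixed open subinterval of $(-t_\alpha,t_\alpha)$ contains exponentially many latitudes, and $\max_iu_i\le t_\alpha+o_P(1)$.

*Proof of (i).* The vectors $(\sqrt{a_j}\,v^j)_{j\ge0}$ with $|v|<t_\alpha$ span a dense subspace of $\ell^2$. Indeed, a vector orthogonal to all of them defines a power series that vanishes on an interval. Hence there are finitely many nodes $v_l\in(-t_\alpha,t_\alpha)$ and numbers $c_l$ with

$$\sum_ja_j\Big(1-\sum_lc_lv_l^j\Big)^2<\delta/2.$$

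Fix an integer $N$. Using only the latitudes, choose $N$ training points for each $l$, all distinct, whose latitudes tend to $v_l$ in probability. Give each of them weight $c_l/N$. Their equatorial parts are independent and uniform, so $x_i\cdot x_{i'}-u_iu_{i'}\to0$ in probability for $i\ne i'$. By continuity of $h$, in probability,

$$R(w)\to\sum_ja_j\Big(1-\sum_lc_lv_l^j\Big)^2+\frac1N\sum_lc_l^2\big(\sigma^2+h(1)-h(v_l^2)\big).$$

This limit is below $\delta$ for large $N$. ∎

*Proof of (ii).* For any polynomial $p(u)=\sum_je_ju^j$ we have $p(1)=\sum_je_j(1-b_j)+\sum_iw_ip(u_i)$. Inequality (3) does not use (A3). Together with Cauchy–Schwarz it gives

$$p(1)^2\le V(S)\Big(\sum_j\frac{e_j^2}{a_j}+\frac1{\sigma^2}\sum_{i\in S}p(u_i)^2\Big). \tag{9}$$

Let $S$ be the set of nearest neighbours and take $p(u)=(u-t_m)^k$. Since $m$ is at most polynomial in $d$, $t_m\to t_\alpha$ in probability. On $[t_m,1)$ the logarithm of the latitude density has derivative at most $-(d-3)t_m$. Given $t_m$, the gap $u_i-t_m$ of a randomly chosen neighbour is therefore stochastically dominated by an exponential variable of rate $(d-3)t_m$. It follows that $\sum_Sp(u_i)^2=O_P(md^{-2k})=o_P(1)$, and (9) gives the claim. ∎

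## Appendix C. Gaussian Inputs (Proof of Theorem 5)

*The random subset.* Write $x_i=\rho_i\omega_i$ with $\rho_i=\|x_i\|$. On the sphere define $\tilde f(\omega)=\mathbb E_\rho f(\rho\omega)$, where $\rho$ is distributed as $\rho_i$. This field has covariance $\sum_j\tilde a_j(\omega\cdot\omega')^j$, with

$$\tilde a_j=\int\frac{(2s)^j}{j!}\big(\mathbb E\,\rho^je^{-s\rho^2}\big)^2\mu(ds).$$

Since $\rho\to1$ in probability, $\mathbb E(\tilde f(x^*)-f(x^*))^2\to0$, and so $\sum_j\tilde a_j\to\sum_ja_j$. Fatou's lemma gives $\liminf\tilde a_j\ge a_j$ for each $j$. Hence $\tilde a\to a$ in $\ell^1$.

Given the $\omega_i$, the residuals $y_i-\tilde f(\omega_i)$ are uncorrelated with each other and with $\tilde f$, and they have common variance $\sigma^2+o(1)$. Weights depending only on the $\omega_i$ therefore predict $\tilde f(x^*)$ with the same mean squared error as in the spherical model with these parameters. Apply Lemmas 8 and 11 to $\lfloor\lambda'd^k/k!\rfloor$ of the points and let $\lambda'\to\infty$. This gives $\limsup\mathbb EV_{\rm sod}\le A_{k+1}$.

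*The neighbours lie in a thin shell.* Let $S$ be the set of nearest neighbours and $\Delta$ the $(m+1)$-th smallest distance to $x^*$. Let $F$ be the distribution function of $\|x_1-x^*\|$, with median $\Delta_0$. The variable $F(\Delta)$ is $\mathrm{Beta}(m+1,n-m)$, so $\ell:=-\log F(\Delta)=L+o_P(1)$. Gaussian concentration [16] gives $0<\Delta_0-\Delta\le\sqrt{2\ell/d}$ w.h.p.

Gaussian measure is log-concave [18], so $\log F$ is concave. For $y\ge0$ it follows that

$$\frac{F(\Delta-y)}{F(\Delta)}\le\exp\Big(-y\,\frac{\ell-\log2}{\Delta_0-\Delta}\Big)\le\exp\Big(-y\,(\ell-\log2)\sqrt{\frac d{2\ell}}\Big).$$

Given $\Delta$, the gap $\Delta-\|x_i-x^*\|$ of a randomly chosen neighbour thus has an exponential tail with rate of order at least $\sqrt{dL}$.

Put $u_i=x_i\cdot x^*$ and $v_i=\|x_i\|^2$. W.h.p. all the $|u_i|$ and $|v_i-1|$ are $O(\bar u)$, and in particular $\Delta^2\to2$ in probability. For $p(x)=(\|x-x^*\|^2-\Delta^2)^k$ we conclude that

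$$\sum_{i\in S}p(x_i)^2=O_P\big(m(dL)^{-k}\big)=o_P(1),\qquad|p(x^*)|=2^k+o_P(1). \tag{10}$$

*The lower bound.* Let $w$ attain $V_{\rm nn}$, so that $\|w\|=O(1)$. Since $m=d^{k+o(1)}$ and $\bar u=d^{-1/2+o(1)}$,

$$\bar u^{k+1}\sum_i|w_i|\le\bar u^{k+1}\sqrt m\,\|w\|\to0. \tag{11}$$

Let $\mu_j(ds)=(2s)^j\mu(ds)/j!$. Expand $e^{2sx\cdot x'}$ in (2) and keep the component of each tensor along $(x^*)^{\otimes j}$. This gives

$$V_{\rm nn}\ge\sum_j\|E_j\|_{L^2(\mu_j)}^2,\qquad E_j(s)=e^{-s}-\sum_iw_iu_i^je^{-sv_i}.$$

The function $e^{-s}$ has squared norm $a_j$ in $L^2(\mu_j)$, and the norm of $e^{-sv}$ is bounded for $v\ge1/2$. By (11), $\|E_j\|^2\to a_j$ in probability for each fixed $j>k$. It remains to bound $\sum_{j\le k}\|E_j\|^2$ away from zero.

Write $p(x)=\sum_{j\le k}(x\cdot x^*)^jq_j(\|x\|^2)$. The polynomials $q_j$ have degree at most $k$ and, w.h.p., bounded coefficients. Since $\mu$ has infinite support, the functions $s^le^{-s}$ with $0\le l\le k$ are linearly independent in $L^2(\mu_j)$. So there is a $\varphi_j$ of bounded norm such that $v\mapsto\langle\varphi_j,e^{-sv}\rangle_{\mu_j}$ has the same derivatives of orders $0,\dots,k$ as $q_j$ at $v=1$. Its derivative of order $k+1$ is bounded on $v\ge1/2$, so it differs from $q_j(v)$ there by $O(|v-1|^{k+1})$. Using (11) again,

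$$p(x^*)-\sum_iw_ip(x_i)=\sum_{j\le k}\langle\varphi_j,E_j\rangle_{\mu_j}+o_P(1).$$

By (10), the left side has absolute value $2^k+o_P(1)$. Cauchy–Schwarz now gives $\sum_{j\le k}\|E_j\|^2\ge c-o_P(1)$, with $c=c(k,\mu)>0$. Therefore $\liminf\mathbb EV_{\rm nn}\ge A_{k+1}+c$. ∎
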